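# Minty's Theorem and Well-Posedness for Variational-Like Inequalities with Non-Skew Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which kernels η the theorem of Minty carries over to maximal η-monotone maps when η is not skew-symmetric. We exhibit two families of non-skew kernels, built from positive semidefinite quadratic forms, for which every finite η-monotone set can be extended to any further point. For a translation-invariant subfamily in a reflexive space, every maximal η-monotone map is maximal monotone. We then prove a local converse for smooth, strongly monotone and Lipschitz kernels in dimension at least three. Near a point where such a kernel is not skew up to a positive factor, the regularized variational-like inequalities are well-posed under perturbation of the right-hand side exactly when the kernel belongs to one of the two families, up to a positive factor and a change of variables.

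**Keywords** Variational-like inequalities · η-monotone maps · Minty's theorem · Well-posedness · Projectively flat connections

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $X$ be a set. A *kernel* is a map $\eta:X\times X\to E$ that vanishes on the diagonal. A multivalued map $T:X\to2^{E^*}$ is *η-monotone* if

$$\langle u-v,\eta(x,y)\rangle\ge0,\qquad \forall x,y\in X,\ u\in T(x),\ v\in T(y). \tag{1}$$

It is *maximal* if it has no proper η-monotone extension. When $E$ is a Hilbert space, $X\subseteq E$ is open and $\zeta\in E$, we consider the regularized variational-like inequality, which asks for $x\in X$ and $u\in T(x)$ with

$$\text{(VLI)}\qquad \langle u+x-\zeta,\eta(x,y)\rangle\le0,\qquad\forall y\in X.$$

If each $\eta(x,X)$ is a neighborhood of $0$, this is the inclusion $\zeta\in x+T(x)$.

For $X=E$ and $\eta(x,y)=x-y$, Minty's theorem (Ref. [10]) says that (VLI) is solvable for every maximal $T$ and every $\zeta$. It is closely tied to the extension theorem of Debrunner and Flor (Ref. [4]). For other kernels, the usual assumptions give uniqueness and continuous dependence at once, and the difficulty is existence. The resolvent method for variational-like inclusions avoids it by putting solvability into the definition of maximality (Ref. [6]). That maximality need not imply solvability is known for accretive operators (Ref. [3]) and for two notions of monotonicity in CAT(0) spaces (Ref. [2]).

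Ceng, Hadjisavvas, Schaible and Yao (Ref. [1]), extending work of Lignola (Ref. [8]), characterized well-posedness of quasivariational-like inequalities through approximate solution sets. Two features of their setting prompted this paper. They impose a concavity condition which, for surjective maps, says that $\eta(x,\cdot)$ is affine. On the other hand, they do not make the common assumption that η is *skew*, that is, $\eta(y,x)=-\eta(x,y)$. Without skewness, (1) places two different inequalities on each pair of points, and one might expect this to rule out any theorem of Minty type.

We show that it does not, and we find the kernels responsible. Let $b$ be a positive semidefinite symmetric bilinear form, Λ an alternating bilinear map, $L$ a linear map and $e$ a vector. Consider

$$\eta(x,y)=\Lambda(x,y)+b(x,x-y)\,e, \tag{2}$$

$$\eta\big((x,s),(y,t)\big)=L(x-y)+\Lambda(x,y)+\big(s-t+b(x,x-y)\big)\,e. \tag{3}$$

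On convex sets where they are nondegenerate, these kernels satisfy the finite extension theorem, in any dimension (Theorem 3.1). A case of (3), written in other coordinates, is $x-y+q(x-y)e$, where $q\ge0$ is a continuous quadratic form with $q(e)=0$. For this kernel the full theorem of Minty holds in reflexive spaces (Theorem 3.2).

Our main result, Theorem 4.1, is the converse. Among smooth, strongly monotone and Lipschitz kernels in $\mathbb R^n$, $n\ge3$, the kernels (2) and (3) are locally the only non-skew ones with Minty's property, up to a positive factor and a change of variables. In particular, the affinity condition of Ref. [1] turns out to be necessary in suitable coordinates. We know of no earlier theorem of Minty type for kernels that are not skew up to a positive factor. We do not treat skew kernels, and the classification in the plane remains open.

Several of the tools are classical. Reducing extension problems to averaging inequalities goes back to Minty (Ref. [9]). Our use of alternating maps and equilibria of vectors comes from projective statics (see Ref. [7]). The converse relies on Weyl's theorem on projectively flat connections.

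Section 2 relates well-posedness to the extension property and proves two algebraic lemmas. Section 3 deals with the kernels (2) and (3), and Sect. 4 proves the converse.

## 2 Preliminaries

We identify maps with their graphs. Put

$$f^+(x,y)=\eta(x,y),\qquad f^-(x,y)=-\eta(y,x),$$

and let $D(x,y)$ be the convex cone generated by these two vectors. We call $(x,u)$ and $(y,v)$ *related* if $u-v$ is nonnegative on $D(x,y)$. A set is η-monotone exactly when any two of its elements are related.

A pair $(x,y)$ is *wide* if $\eta(x,y)$ and $\eta(y,x)$ are linearly independent. For a wide pair, the admissible $(u,v)$ form a wedge and not a half-space. Hence no change of the variable $x$, combined with pointwise linear changes of $u$, turns a kernel with a wide pair into a skew one.

**Definition 2.1** A kernel has the *extension property* on $X$ if, for every finite η-monotone set $G\subseteq X\times E^*$ and every $z\in X$, there is $w\in E^*$ such that $G\cup\{(z,w)\}$ is η-monotone.

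This property passes to subsets of $X$. It is unaffected by a change of the variable $x$ and by multiplication of η by a positive function. It implies

$$D(a,z)\cap D(z,y)\subseteq D(a,y),\qquad a,z,y\in X. \tag{4}$$

Indeed, if $d\notin D(a,y)$, choose $u$ nonnegative on $D(a,y)$ with $\langle u,d\rangle<0$, and extend $\{(a,u),(y,0)\}$ by $(z,w)$. If $d$ belonged to both cones on the left, we would have $\langle u-w,d\rangle\ge0$ and $\langle w,d\rangle\ge0$, which is impossible.

Now let $X\subseteq\mathbb R^n$ be open and $E=\mathbb R^n$. Smooth means $C^\infty$. A smooth kernel is *regular* if $J(x):=D_1\eta(x,x)$ is invertible for every $x$. The usual strong monotonicity and Lipschitz conditions are

$$\langle\eta(x,y),x-y\rangle\ge c|x-y|^2,\qquad|\eta(x,y)|\le C|x-y|, \tag{5}$$

with $0<c\le C$. For a smooth kernel they imply regularity. Conversely, every regular kernel satisfies them locally after a linear change of $x$. Under (5), a kernel without wide pairs is skew up to a positive factor. Also, related elements satisfy

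$$c|x-y|\le C|(x+u)-(y+v)|. \tag{6}$$

Thus (VLI) has at most one solution, and this solution is a Lipschitz function of $\zeta$. When it exists, it is the limit of every sequence $x_k$ with $u_k\in T(x_k)$ and $x_k+u_k\to\zeta$. The remaining part of well-posedness is that solutions persist when ζ is perturbed.

**Definition 2.2** A smooth kernel satisfying (5) has the *Minty property* on $X$ if $I+T$ has open range for every maximal η-monotone map $T$ on $X$.

A maximal map has convex values, and its graph is closed in $X\times\mathbb R^n$. If $X=\mathbb R^n$, then (6) shows that the range of $I+T$ is closed. In that case the Minty property says that $I+T$ is onto.

**Proposition 2.1** *Let η be a smooth kernel satisfying* (5) *on an open set $X\subseteq\mathbb R^n$.*

(i) *If η has the extension property on $X$, then every finite η-monotone set is contained in an upper semicontinuous η-monotone map on $X$ with nonempty compact convex values. Moreover, η has the Minty property on $X$.*

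(ii) *If η has the Minty property on $X$, then it has the extension property on a neighborhood of each point.*

*Proof* (i) Extend the given set successively to the points of a countable dense subset of $X$, and then to a maximal map $F$. Given $x\in X$, there are finitely many points $a_i$ of the dense subset such that the vectors $\eta(a_i,x)$ positively span $\mathbb R^n$. Hence $F$ is bounded near $x$. Since its graph is closed and its domain is dense, $F$ has the stated properties.

Next let $T$ be maximal, $(x_0,u_0)\in T$ and $\zeta_0=x_0+u_0$. Let $K\subseteq X$ be a closed ball with center $x_0$ and radius $r$, and suppose $C|\zeta-\zeta_0|<cr$. For a finite set $G\subseteq T$ containing $(x_0,u_0)$, take $F\supseteq G$ as above.

Apply Kakutani's theorem to $(x,w)\mapsto\{P_K(\zeta-w)\}\times F(x)$, where $P_K$ is the projection onto $K$. This gives $x\in K$, $w\in F(x)$ and $\theta\ge0$ with $\zeta-w-x=\theta(x-x_0)$, where $\theta=0$ unless $|x-x_0|=r$. Then

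$$\langle\zeta-\zeta_0,\eta(x,x_0)\rangle=\langle w-u_0+(1+\theta)(x-x_0),\eta(x,x_0)\rangle\ge c|x-x_0|^2 .$$

So $|x-x_0|<r$, and $(x,\zeta-x)$ is related to all of $G$. By compactness of $K$, one $x$ serves for every $G$. Maximality gives $\zeta\in x+T(x)$.

(ii) Let $B(p,3R)\subseteq X$ and $r=cR/(10C)$. Let $G\subseteq B(p,r)\times\mathbb R^n$ be a nonempty finite η-monotone set, and let $z\in B(p,r)$. If $|x-p|<r$ and $|y-p|\ge R$, then (5) gives $\langle y-p,f^\pm(y,x)\rangle\ge\frac c2|y-x|^2$. Therefore, for large $M$, the set

$$G\cup\{(y,M(y-p)):y\in X,\ |y-p|\ge R\}$$

is η-monotone. Let $T$ be a maximal extension. If $(x,w)\in T$ with $|x-p|<R$ and $w\ne0$, testing against $y=x+2Rw/|w|$ gives $|w|\le3RMC/c$.

Fix $(x_1,u_1)\in G$, and let $t>0$ be so small that $x_1+tu_1\in B(p,r)$. The map $tT$ is maximal, so $I+tT$ has open range. By (6), all preimages of $B(p,r)$ lie in $B(p,R/2)$. Hence the range is relatively closed in $B(p,r)$, and so it contains this ball.

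Write $z=x_t+tw_t$ with $(x_t,w_t)\in T$. The $w_t$ are bounded, so $x_t\to z$ as $t\downarrow0$. Any cluster point $w$ of $w_t$ satisfies $(z,w)\in T$. □

**Lemma 2.1** *Let $S,S'$ be linear maps with $S\xi\wedge S'\xi=0$ for all ξ. If $S$ has rank at least two, then $S'$ is a multiple of $S$.*

*Proof* Outside $\ker S$, write $S'\xi=k(\xi)S\xi$. If $S\xi$ and $S\chi$ are independent, then $k(\xi)=k(\xi+\chi)=k(\chi)$. Any two vectors outside the kernel can be compared with a third one in this way. So $k$ is constant on a set that spans the space. □

For a quadratic map $Q$, we write $Q(\cdot,\cdot)$ for the associated symmetric bilinear map.

**Lemma 2.2** *Let $n\ge3$, and let $Q:\mathbb R^n\to\mathbb R^n$ be a quadratic map such that $\langle u,Q\rangle$ is semidefinite on $u^\perp$ for every $u$. Then*

$$Q(\xi)=\ell(\xi)\xi+q(\xi)e$$

*for a linear form ℓ, a quadratic form $q$ and a vector $e\neq0$. In any such representation, $q$ is semidefinite.*

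*Proof* Let $Z$ be the set of $u$ for which $\langle u,Q\rangle$ vanishes on $u^\perp$. On the unit circle of any plane, the vectors giving a nonnegative form and those giving a nonpositive form make up two antipodal closed sets that cover the circle. These sets intersect, so every plane contains a nonzero element of $Z$.

Suppose $Z\subseteq e^\perp$ for some $e\ne0$. Considering the planes through $e$ shows that $Z=e^\perp$. Thus $Q(\xi)\in\operatorname{span}\{\xi,e\}$ for all ξ. Taking $e$ as the last basis vector, we get $Q_i\xi_j=Q_j\xi_i$ for $i,j<n$. Hence $Q_i=\ell(\xi)\xi_i$ for $i<n$, with a single linear form ℓ.

Otherwise $Z$ contains a basis. After a linear change of variables, we may assume that it contains the coordinate functionals. Then $Q(e_i)\in\mathbb Re_i$. If $u$ annihilates $e_i$ and ξ, then $e_i$ is a zero of a semidefinite form on $u^\perp$, so $\langle u,Q(e_i,\xi)\rangle=0$. By Lemma 2.1, $Q(e_i,\xi)\equiv k_i\xi$ modulo $e_i$. Consequently

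$$Q(\xi)=2\Big(\sum k_i\xi_i\Big)\xi+\sum a_i\xi_i^2e_i .$$

Suppose that two of the $a_i$ are nonzero, say $a_1$ and $a_2$. Take $u=(\varepsilon a_1,-\varepsilon a_2,1,0,\dots,0)$. At the vectors $e_1-\varepsilon a_1e_3$ and $e_2+\varepsilon a_2e_3$ of $u^\perp$, the form equals $\varepsilon a_1^2+O(\varepsilon^2)$ and $-\varepsilon a_2^2+O(\varepsilon^2)$, a contradiction. This proves the representation.

Finally, if $q(\xi)>0>q(\chi)$, we may perturb ξ and χ so that $\xi,\chi,e$ are independent. A vector $u$ that annihilates ξ and χ but not $e$ contradicts the hypothesis. □

## 3 Case of Quadric Kernels

**Definition 3.1** Let $Y$ be a real vector space and $b\ne0$ a positive semidefinite symmetric bilinear form on $Y$. Let $\Lambda:Y\times Y\to E$ be alternating and bilinear, let $L:Y\to E$ be linear, and let $e\in E\setminus\{0\}$. A *quadric kernel* is either

- a kernel (2) on a convex set $X\subseteq Y$ (the *conical* type), or
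- a kernel (3) on a convex set $X\subseteq Y\times\mathbb R$ (the *parabolic* type),

such that, for each $x\in X$, the affine map $\eta(x,\cdot)$ given by the formula has an injective linear part.

For example, if $e$ is a unit vector of a Hilbert space, then

$$\eta(x,y)=\langle y,e\rangle x-\langle x,e\rangle y+\langle x,x-y\rangle e$$

is a conical kernel on the half-space $\langle x,e\rangle>0$. In the complex plane it is $\bar x(x-y)$. For both types, the sum of η and its transpose is $b(x-y,x-y)e$. Hence wide pairs are dense when $X$ is open in $\mathbb R^n$, $n\ge2$.

**Theorem 3.1** *Every quadric kernel has the extension property on its whole domain.*

To treat the two types together, write

$$\eta(x,y)=\hat\Lambda(\pi x,\pi y)+h(x,y)e .$$

In the conical case, $\pi x=x$, $\hat\Lambda=\Lambda$ and $h(x,y)=b(x,x-y)$. In the parabolic case, write $x=(x',s)$ and $y=(y',t)$, and put

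$$\pi x=(1,x'),\qquad \hat\Lambda\big((\kappa,\xi),(\kappa',\chi)\big)=L(\kappa'\xi-\kappa\chi)+\Lambda(\xi,\chi),\qquad h(x,y)=s-t+b(x',x'-y').$$

In both cases $\hat\Lambda$ is alternating and $h(x,y)+h(y,x)\ge0$. The injectivity assumption gives, for $z\in X$,

$$\hat\Lambda(\xi,\pi z)\in\mathbb Re\ \Longrightarrow\ \xi\in\mathbb R\,\pi z. \tag{7}$$

In the conical case it also gives $b(z,z)>0$. The proof of the theorem rests on the following inequality.

**Lemma 3.1** *Let $z,x_1,\dots,x_m\in X$ and $\lambda_i\ge0$ satisfy $\sum\lambda_i\pi x_i=\pi z$. For every partition of the indices into sets $I$ and $I'$,*

$$\sum_{i\in I,\,j\in I'}\lambda_i\lambda_jh(x_i,x_j)\ \ge\ \min\Big\{\sum_{i\in I}\lambda_ih(x_i,z),\ \sum_{j\in I'}\lambda_jh(z,x_j)\Big\}.$$

*Proof* Denote the three sums by $S,S_1,S_2$, and put $k=\min\{S_1,S_2\}$.

In the parabolic case $\sum\lambda_i=1$. Put $\theta=\sum_I\lambda_i$ and

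$$\xi=\sum_I\lambda_i(x_i'-z')=\sum_{I'}\lambda_j(z'-x_j').$$

Since $h(x_i,x_j)-h(x_i,z)-h(z,x_j)=b(x_i'-z',z'-x_j')$, we get

$$S=(1-\theta)S_1+\theta S_2+b(\xi,\xi)\ge k .$$

In the conical case the assertion is homogeneous in $b$, so we may assume $b(z,z)=1$. Put

$$\xi=\sum_I\lambda_ix_i,\qquad\theta=b(\xi,z),\qquad\alpha=\sum_I\lambda_ib(x_i,x_i),\qquad\gamma=\sum_{I'}\lambda_j .$$

Then $S_1=\alpha-\theta$, $S_2=\gamma-(1-\theta)$ and $S=\alpha\gamma-\theta+b(\xi,\xi)$. We have $\alpha\ge k+\theta$ and $\gamma\ge k+1-\theta$, with equality in at least one place. Since $\alpha,\gamma\ge0$, it follows that $\alpha\gamma\ge(k+\theta)(k+1-\theta)$. The Cauchy–Schwarz inequality gives $b(\xi,\xi)\ge\theta^2$. Hence $S\ge k+k^2\ge k$. □

*Proof of Theorem 3.1* Let $G$ be finite and η-monotone, and let $z\in X$. List each element $(x_i,u_i)$ of $G$ twice, once with $f_i=f^+(x_i,z)$ and once with $f_i=f^-(x_i,z)$. We need $w$ such that $\langle w,f_i\rangle\le\langle u_i,f_i\rangle$ for $i=1,\dots,m$. By Farkas' lemma, it suffices to show that

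$$\lambda_i\ge0,\quad\sum\lambda_if_i=0\quad\Longrightarrow\quad\sum\lambda_i\langle u_i,f_i\rangle\ge0 .$$

We may assume that not all $\lambda_i$ vanish. Write $f_i=\hat\Lambda(\pi x_i,\pi z)+k_ie$, where

$$-h(z,x_i)\le k_i\le h(x_i,z). \tag{8}$$

By (7), $\sum\lambda_i\pi x_i=\kappa\,\pi z$ for some κ. The set $\pi X$ is convex and does not contain $0$, so $\kappa>0$. We scale the weights so that $\kappa=1$. It follows that $\sum\lambda_ik_i=0$.

Put $t_i=\langle u_i,e\rangle$, and number the indices so that $t_1\le\dots\le t_m$. Since $\hat\Lambda$ is alternating and $G$ is η-monotone,

$$\sum_i\lambda_i\langle u_i,\hat\Lambda(\pi x_i,\pi z)\rangle=\sum_{i<j}\lambda_i\lambda_j\langle u_i-u_j,\hat\Lambda(\pi x_i,\pi x_j)\rangle\ge\sum_{i<j}\lambda_i\lambda_j(t_j-t_i)h(x_i,x_j).$$

Let $K_r=\sum_{i\le r}\lambda_ik_i=-\sum_{j>r}\lambda_jk_j$. Adding $\sum\lambda_it_ik_i$ and summing by parts, we obtain

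$$\sum_i\lambda_i\langle u_i,f_i\rangle\ge\sum_{r=1}^{m-1}(t_{r+1}-t_r)\Big(\sum_{i\le r<j}\lambda_i\lambda_jh(x_i,x_j)-K_r\Big).$$

By (8), $K_r\le\sum_{i\le r}\lambda_ih(x_i,z)$ and $K_r\le\sum_{j>r}\lambda_jh(z,x_j)$. Lemma 3.1 shows that every term on the right is nonnegative. □

For translation-invariant parabolic kernels we obtain a global result in infinite dimensions.

**Theorem 3.2** *Let $E$ be a reflexive Banach space, let $q\ge0$ be a continuous quadratic form on $E$, and let $e\ne0$ satisfy $q(e)=0$. Put*

$$\eta(x,y)=x-y+q(x-y)e,\qquad x,y\in E. \tag{9}$$

*Then every maximal η-monotone map $T:E\to2^{E^*}$ is maximal monotone.*

Write $E=Y\times\mathbb R$ with $e=(0,1)$. Then $q$ depends only on the component in $Y$. The substitution $(x,s)\mapsto(x,s+q(x))$ puts (9) in the form (3), with $b=2q(\cdot,\cdot)$.

The next lemma uses the fact that the real line is of negative type in the sense of Schoenberg (Ref. [11]).

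**Lemma 3.2** *Let $\varphi(x,t)=|t|\,q(x)$ on $Y\times\mathbb R$. For every convex combination $p=\sum\lambda_ip_i$,*

$$\sum_i\lambda_i\varphi(p_i-p)\le\sum_{i<j}\lambda_i\lambda_j\varphi(p_i-p_j).$$

*Proof* Assume that $p=0$ and $p_i=(x_i,t_i)$, with $t_1\le\dots\le t_m$. Since $\sum\lambda_ix_i=0$,

$$\sum_{i<j}\lambda_i\lambda_j(t_j-t_i)\,q(x_i,x_j)=-\sum_r(t_{r+1}-t_r)\,q\Big(\sum_{i\le r}\lambda_ix_i\Big)\le0 .$$

Expanding $q(x_i-x_j)$, we see that the right side of the assertion is at least $\sum_i\lambda_iq(x_i)\sum_j\lambda_j|t_i-t_j|$. The inner sum is at least $|t_i|$, because $\sum\lambda_jt_j=0$. □

*Proof of Theorem 3.2* We pass to a partial inverse (Ref. [14]). To $((x,s),(u,t))\in E\times E^*$ associate $p=(x,t)\in Z:=Y\times\mathbb R$ and $p^*=(u,s)\in Z^*$. This preserves the duality product, and two elements are related exactly when

$$\langle p_1^*-p_2^*,p_1-p_2\rangle\ge\varphi(p_1-p_2).$$

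We regard $T$ as a subset of $Z\times Z^*$. It is monotone. By translation invariance, it suffices to prove that $(0,0)\in T$ whenever $\langle a^*,a\rangle\ge0$ for all $(a,a^*)\in T$.

Give $Z$ an equivalent Gâteaux differentiable norm (Ref. [15]). Its duality map $\mathcal J$ is single-valued and norm-to-weak continuous. Adapting a device from the classical theory (see Ref. [13]), for $(a,a^*)\in T$ let $C(a,a^*)$ be the set of $(p,p^*)$ such that

$$\langle a^*,a-p\rangle-\langle p^*,a\rangle-\tfrac12\|p\|^2-\tfrac12\|p^*\|^2\ge\varphi(a-p). \tag{10}$$

The function φ is nonnegative and weakly lower semicontinuous, so these sets are weakly compact.

Take finitely many $(a_i,a_i^*)\in T$, a convex combination $p=\sum\lambda_ia_i$, and $p^*=-\mathcal Jp$. The λ-average of the left sides of (10) is

$$\sum_{i<j}\lambda_i\lambda_j\langle a_i^*-a_j^*,a_i-a_j\rangle .$$

By Lemma 3.2, this is at least $\sum\lambda_i\varphi(a_i-p)$. So $(p,-\mathcal Jp)\in C(a_i,a_i^*)$ for some $i$ with $\lambda_i>0$. The KKM lemma on the simplex of weights now shows that the sets $C(a,a^*)$ have the finite intersection property.

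Let $(p,p^*)$ belong to all of them. Since $\langle p^*,p\rangle\ge-\frac12\|p\|^2-\frac12\|p^*\|^2$, it is related to every element of $T$, and hence belongs to $T$. Taking $(a,a^*)=(p,p^*)$ in (10) gives

$$\tfrac12\|p\|^2+\tfrac12\|p^*\|^2\le-\langle p^*,p\rangle\le0 .$$

Thus $(0,0)\in T$. □

**Corollary 3.1** *Let $E$ be a Hilbert space, let η be as in Theorem 3.2, and let $T$ be maximal η-monotone on $E$. Then* (VLI) *has a unique solution for every $\zeta\in E$, and the solution is a nonexpansive function of ζ.*

*Proof* The map $\eta(x,\cdot)$ is onto, so (VLI) is the inclusion $\zeta\in x+T(x)$. Apply Theorem 3.2 and Minty's theorem. □

*Remark 3.1* Monotonicity for the kernel (9) reflects strong convexity of constraints. Let $\psi:Y\to\mathbb R$ be differentiable with $\psi-q$ convex. Normals to its epigraph at points over $x$ and $y$ have the form $\theta(\psi'(x),-1)$ and $\theta'(\psi'(y),-1)$, with $\theta,\theta'\ge0$. Their monotonicity product is at least $(\theta+\theta')q(x-y)\ge|\theta-\theta'|\,q(x-y)$. So the normal cone map of the epigraph is η-monotone.

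## 4 Well-Posedness for General Smooth Kernels

We now show that in dimension at least three there are no other smooth non-skew examples.

**Theorem 4.1** *Let $n\ge3$, let $X\subseteq\mathbb R^n$ be open, and let η be a smooth kernel satisfying* (5). *Let $p\in X$ be a point every neighborhood of which contains a wide pair. The following statements are equivalent*:

(i) *η has the Minty property on some open neighborhood of $p$*;

(ii) *η has the extension property on some neighborhood of $p$*;

(iii) *on some open neighborhood of $p$,*

$$\eta(x,y)=\rho(x,y)\,\eta_0(g(x),g(y)),$$

*where $\rho>0$, $g$ is a diffeomorphism onto an open convex subset of $\mathbb R^n$, and $\eta_0$ is a quadric kernel.*

The proof requires five lemmas. In all of them, $n\ge3$ and η is a regular kernel with the extension property on an open subset of $\mathbb R^n$. Condition (5) is not needed.

For $\sigma=\pm$, Taylor expansion at the midpoint $m=(x+y)/2$ gives

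$$f^\sigma(x,y)=J(m)(x-y)+\sigma Q_m(x-y)+O(|x-y|^3), \tag{11}$$

where $Q_m$ is a quadratic map. At a point $z$, define

$$\Gamma^\sigma(\delta,\xi)=\tfrac12(\partial_\delta J)\xi-\tfrac12(\partial_\xi J)\delta-2\sigma Q(\delta,\xi).$$

Differentiating the expansion in the second variable gives

$$D_2f^\sigma(z+\xi,z)\delta=-J\delta+\Gamma^\sigma(\delta,\xi)+O(|\xi|^2). \tag{12}$$

We introduce two connections and two families of vector fields:

$$\nabla^\sigma_\delta V=J^{-1}\big[\partial_\delta(JV)-\Gamma^\sigma(\delta,V)\big],\qquad V_a^\sigma(z)=J(z)^{-1}f^\sigma(a,z).$$

The expression $(\partial_\delta J)\xi-\Gamma^\sigma(\delta,\xi)$ is symmetric in δ and ξ, so both connections are torsion-free.

Given $z$ and $u\ne0$, put $H=\{\delta:\langle u,J(z)\delta\rangle=0\}$. We call $a$ a *contact point of type τ* for $(z,u)$ if

$$\langle u,f^\tau(a,z)\rangle=0\le\langle u,f^{-\tau}(a,z)\rangle .$$

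**Lemma 4.1** *Let $a_i$ be finitely many contact points of types $\tau_i$ for $(z,u)$, and put $f_i=f^{\tau_i}(a_i,\cdot)$. Assume that the vectors $f_i(z)$ positively span $u^\perp$, and that $\sum\lambda_if_i(z)=0$ with $\lambda_i\ge0$. Then*

$$\sum\lambda_i\langle u,Df_i(z)\delta\rangle=0,\qquad\forall\delta\in H .$$

*Proof* The pairs $(z,0)$ and $(a_i,u)$ form an η-monotone set. Take δ with $\langle u,J\delta\rangle<0$, and extend this set to $y=z+\varepsilon\delta$ with a value $w$. For small $\varepsilon>0$, the vector $k=u-w$ satisfies

$$\langle k,f_i(y)\rangle\ge0,\qquad\langle k,\eta(y,z)\rangle\le\langle u,\eta(y,z)\rangle<0 .$$

In particular $k\neq0$. Let $k_0$ be a cluster point of $k/|k|$ as $\varepsilon\downarrow0$. The first inequalities give $k_0\in\mathbb Ru$, and the last gives $\langle k_0,J\delta\rangle\le0$. So $k_0=u/|u|$.

Now $\sum\lambda_i\langle k,f_i(y)-f_i(z)\rangle\ge0$. Dividing by $\varepsilon|k|$ and passing to the limit yields $\sum\lambda_i\langle u,Df_i(z)\delta\rangle\ge0$. A linear form that is nonnegative on an open half-space vanishes on its boundary. □

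**Lemma 4.2** (i) *For all $z$ and $u\neq0$, the form $\langle u,Q_z\rangle$ is semidefinite on $H$. Consequently*

$$Q_z(\xi)=\ell_z(\xi)J(z)\xi+q_z(\xi)e(z)$$

*with $e(z)\ne0$, and $q_z$ is semidefinite in any such representation.*

(ii) *Each point has a neighborhood in which, for all $a\ne z$, all δ and both signs τ,*

$$(\nabla^\tau_\delta V_a^\tau)(z)\in\operatorname{span}\{\delta,V_a^\tau(z)\}.$$

*Proof* Fix $z$ and $u\ne0$. We first construct contact points near $z$. Choose ν with $\langle u,J\nu\rangle=1$, and let $d\in H$. By (11), the function

$$s\mapsto\min_\sigma\langle u,f^\sigma(z+\varepsilon d+s\nu,z)\rangle$$

has a zero $s=O(\varepsilon^2)$. This gives a contact point $c_\varepsilon(d)=z+\varepsilon d+O(\varepsilon^2)$. If $\sigma\langle u,Q(d)\rangle<0$, its type is σ for small ε. Whatever its type τ, (11) and (12) give, for $\delta\in H$,

$$f^\tau(c_\varepsilon(d),z)=\varepsilon Jd+O(\varepsilon^2),\qquad\langle u,D_2f^\tau(c_\varepsilon(d),z)\delta\rangle=\varepsilon\langle u,\Gamma^\tau(\delta,d)\rangle+O(\varepsilon^2). \tag{13}$$

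Call σ *admissible* if $\sigma\langle u,Q\rangle$ is negative somewhere on $H$, or if it vanishes on all of $H$. At least one sign is admissible. We claim that, for admissible σ and every contact point $a$ of type τ,

$$\langle u,D_2f^\tau(a,z)\delta\rangle=\langle u,\Gamma^\sigma(\delta,V_a^\tau(z))\rangle,\qquad\forall\delta\in H. \tag{14}$$

Choose a basis $d_j$ of $H$ with $\sigma\langle u,Q(d_j)\rangle<0$. In the vanishing case any basis will do, because then $\langle u,\Gamma^+\rangle=\langle u,\Gamma^-\rangle$ on $H\times H$.

Consider the vectors $\varepsilon^{-1}f(c_\varepsilon(\pm d_j),z)$, each taken with its own type. They lie in $u^\perp$ and converge to $\pm Jd_j$. For small ε they therefore positively span $u^\perp$, and $-f^\tau(a,z)$ is a combination of them with bounded nonnegative coefficients. Apply Lemma 4.1 to this relation and let $\varepsilon\downarrow0$. By (13), the result is (14).

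(i) Suppose that both signs are admissible. Apply (14) with both signs, with $a=c_\varepsilon(d)$ and $\delta=V_a^\tau(z)$. This gives $\langle u,Q(V_a^\tau(z))\rangle=0$. Dividing by $\varepsilon^2$ and passing to the limit, we get $\langle u,Q(d)\rangle=0$ for every $d\in H$. Thus the form cannot be indefinite on $H$. The rest follows from Lemma 2.2 applied to $J^{-1}Q$.

(ii) Let $V=V_a^\tau(z)$, and let $u\ne0$ annihilate $JV$. If $a$ and $z$ lie in a small enough neighborhood of the given point, the inverse function theorem provides a smooth path $a_t$ from $z$ to $a$ with $V^\tau_{a_t}(z)=tV$ for $0\le t\le1$.

Each $a_t$ is a contact point of type τ for $(z,u)$ or for $(z,-u)$. By (14), for $t>0$ the linear form

$$H\ni\delta\mapsto t^{-1}\langle u,D_2f^\tau(a_t,z)\delta\rangle$$

equals one of the two forms $\langle u,\Gamma^\pm(\cdot,V)\rangle$. It depends continuously on $t$, so it is constant. By (12), its limit at $t=0$ is $\langle u,\Gamma^\tau(\cdot,V)\rangle$. Taking $t=1$, we find that $\langle u,J\nabla^\tau_\delta V_a^\tau\rangle=0$ whenever $u$ annihilates $JV$ and $J\delta$. This is the assertion. □

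We use the following form of Weyl's theorem (see Ref. [5]). The curvature $R(\chi,\delta)\xi$ of a torsion-free connection differs from its projective Weyl tensor $W(\chi,\delta)\xi$ by a linear combination of $\chi,\delta,\xi$. The tensor $W$ is antisymmetric in its first two arguments, is totally trace-free, and satisfies the first Bianchi identity. If $n\ge3$ and $W=0$, then each point has a smooth chart in which all geodesics are straight.

**Lemma 4.3** *Each point has a neighborhood $U$ with two smooth charts $g^+,g^-$, where $g^-(U)$ is convex, such that the following holds. Put $\Phi=(1,g^+)$ and $\Psi=(1,g^-)$. There are surjective linear maps $A(x),B(x):\mathbb R^{n+1}\to\mathbb R^n$, smooth in $x$, with kernels $\mathbb R\Psi(x)$ and $\mathbb R\Phi(x)$ respectively, such that $\eta(x,y)$ is a positive multiple of both $A(x)\Psi(y)$ and $B(y)\Phi(x)$.*

*Proof* Fix a sign and omit it. By Lemmas 4.2(ii) and 2.1, away from $a$ we have

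$$\nabla_\delta V_a=k\,\delta+\phi(\delta)V_a,$$

with a smooth function $k$ and a smooth one-form φ. Differentiating and using the absence of torsion, we get $R(\chi,\delta)V_a\in\operatorname{span}\{\chi,\delta,V_a\}$. As $a$ varies, $V_a(z)$ takes every direction. Therefore

$$W(\chi,\delta)\delta\in\operatorname{span}\{\chi,\delta\}\qquad\text{for all }\chi,\delta .$$

For $\delta\ne0$, the map $\chi\mapsto W(\chi,\delta)\delta$ annihilates δ and, by Lemma 2.1, induces a scalar on $\mathbb R^n/\mathbb R\delta$. This scalar is zero because $W$ is trace-free. So $W(\chi,\delta)\delta=\theta(\chi,\delta)\delta$, where θ is bilinear by the divisibility argument used in Lemma 2.2. Polarization gives

$$W(\chi,\delta)\xi+W(\chi,\xi)\delta=\theta(\chi,\delta)\xi+\theta(\chi,\xi)\delta .$$

Taking the trace in ξ yields $(n+1)\theta=0$. Hence $W$ is alternating in all three arguments, and the Bianchi identity forces $W=0$.

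Let $g^\sigma$ be a chart that straightens the geodesics of $\nabla^\sigma$. By Lemma 4.2(ii), the trajectories of $V_a^\sigma$ are geodesics up to parametrization. Since $V_a^\sigma(z)=a-z+O(|a-z|^2)$ locally uniformly, the trajectory from $z$ converges to $a$ when both points are near the given one. So $V_a^\sigma(z)$ is a positive multiple of $Dg^\sigma(z)^{-1}(g^\sigma(a)-g^\sigma(z))$. It remains to set

$$A(x)(\kappa,\xi)=J(x)Dg^-(x)^{-1}(\kappa g^-(x)-\xi),\qquad B(y)(\kappa,\xi)=J(y)Dg^+(y)^{-1}(\xi-\kappa g^+(y)).\qquad\square$$

**Lemma 4.4** *Assume that the neighborhood $U$ of Lemma 4.3 contains a wide pair. Then there is a bilinear map $\beta:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathbb R^n$ such that $\eta(x,y)$ is a positive multiple of $\beta(\Phi(x),\Psi(y))$ on $U\times U$. The maps $\beta(\Phi(x),\cdot)$ and $\beta(\cdot,\Psi(x))$ are onto for every $x\in U$.*

*Proof* Write $A(x)\Psi(y)=r(x,y)B(y)\Phi(x)$, where $r$ is positive and continuous off the diagonal. Let $(y_0,y_1)$ be wide. Define $y_2$ by $2\Psi(y_2)=\Psi(y_0)+\Psi(y_1)$, and put $B_j=B(y_j)$. For $x$ different from these three points,

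$$2r(x,y_2)B_2\Phi(x)=r(x,y_0)B_0\Phi(x)+r(x,y_1)B_1\Phi(x). \tag{15}$$

Hence the homogeneous polynomial $B_0\xi\wedge B_1\xi\wedge B_2\xi$ vanishes identically.

Put $\xi_0=\Phi(y_0)$ and $d=B_1\xi_0$, which is a positive multiple of $\eta(y_0,y_1)$. We claim that

$$B_0\xi\wedge B_1\xi\wedge d\quad\text{does not vanish identically.} \tag{16}$$

Otherwise Lemma 2.1, applied modulo $d$, shows that some $B_1-kB_0$ has its range in $\mathbb Rd$. Here $k\ne0$, since $B_1$ is onto. Evaluating at $\Phi(y_1)$ gives $\eta(y_1,y_0)\in\mathbb Rd$, contrary to wideness.

The vector $B_2\xi_0$ is parallel to $A(y_0)\Psi(y_2)$, and hence to $d$. Choose κ so that $B_2'=B_2-\kappa B_1$ annihilates $\xi_0$. Substituting $\xi_0+t\xi$ into the vanishing polynomial and taking the coefficient of $t^2$, we get $B_0\xi\wedge d\wedge B_2'\xi=0$. By Lemma 2.1, $B_2'\xi=\kappa'B_0\xi+\phi(\xi)d$ for a scalar κ′ and a linear form φ. The vanishing polynomial is then $\phi(\xi)\,B_0\xi\wedge B_1\xi\wedge d$, so (16) gives $\phi=0$.

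Thus $B_2=\kappa'B_0+\kappa B_1$. By (16), the vectors $B_0\Phi(x)$ and $B_1\Phi(x)$ are independent for a dense set of $x$. So (15) shows that $r(x,y_1)/r(x,y_0)$ does not depend on $x$.

Keep $y_0$ fixed. The points $y$ for which $(y_0,y)$ is wide form a nonempty open set. For these $y$ and all $x\ne y_0$, we now have

$$A(x)\Psi(y)=r(x,y_0)\,k(y)B(y)\Phi(x),\qquad k(y)>0 .$$

Choose $n+1$ such points $y$ for which the $\Psi(y)$ form a basis, and define β by $\beta(\xi,\Psi(y))=k(y)B(y)\xi$ at these points. Then $A(x)=r(x,y_0)\beta(\Phi(x),\cdot)$ for $x\ne y_0$. Since $\beta(\Phi(y_0),\cdot)\ne0$, continuity shows that it too is a positive multiple of $A(y_0)$. Finally, Lemma 2.1 shows that $\beta(\cdot,\Psi(y))$ is a nonzero multiple of $B(y)$ for every $y\in U$. □

We now use $g^-$ as the coordinate on $U$ and replace η by $\beta(\Phi(x),\Psi(y))$. Then $U$ is convex, $\Psi(y)=(1,y)$, and

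$$\eta(x,y)=\beta(\Phi(x),\Psi(y))=J(x)(x-y),\qquad Q_x(\xi)=\tfrac12(\partial_\xi J)(x)\xi .$$

This kernel is regular and has the extension property. It is also real-analytic, because $\Phi(x)$ is the unique solution of $\beta(\cdot,\Psi(x))=0$ with first coordinate $1$.

**Lemma 4.5** *In this situation there are nonzero vectors $v,v'\in\mathbb R^{n+1}$ and $e\in\mathbb R^n$ such that $\beta(\cdot,v)$ and $\beta(v',\cdot)$ both have range $\mathbb Re$, and*

$$\eta(x,y)\wedge\eta(y,x)\wedge e=0,\qquad\forall x,y\in U. \tag{17}$$

*Proof* By Lemma 4.2(i), the analytic function $\omega(x,\xi)=J(x)\xi\wedge Q_x(\xi)$ equals $q_x(\xi)\,J(x)\xi\wedge e(x)$. It is not identically zero. Otherwise $J(x)\xi$ would keep its direction along lines parallel to ξ, and no pair would be wide.

Let $U_0$ be the dense open set where $\omega(x,\cdot)\ne0$. On $U_0$, the line $\mathbb Re(x)$ is the intersection of two suitable planes $\operatorname{span}\{J(x)\xi,Q_x(\xi)\}$. So it is uniquely determined and continuous in $x$.

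Put $P(a,y)=\operatorname{span}D(a,y)=P(y,a)$. By (4), $J(x)(a-y)\in D(a,y)$ for every $x$ in the segment $[a,y]$. Differentiating at $x=a$, we obtain

$$P(a,y)=\operatorname{span}\{J(a)(a-y),e(a)\}\qquad\text{whenever }\omega(a,a-y)\ne0. \tag{18}$$

Call $(a,z)$ *generic* if $\omega(a,a-z)\ne0$ and $\omega(z,a-z)\ne0$. Generic pairs are dense. They are wide, and the plane $P(a,z)$ contains both $e(a)$ and $e(z)$.

*Construction of $v$ and $v'$.* For $x\in U_0$, let $N_x$ be the line through $x$ with direction $J(x)^{-1}e(x)$. Let $(a,z)$ be generic, and put $P=P(a,z)$. The affine plane $\Pi=z+J(z)^{-1}P$ contains $a$ and $N_z$.

Consider the points $y\in\Pi$ near $z$ for which $d=J(z)(z-y)$ lies in $D(a,z)\setminus\mathbb Re(a)$. They form a set with nonempty interior in Π. For such $y$, (4) gives $d\in D(a,y)$, and (18) then gives $P(a,y)=\operatorname{span}\{d,e(a)\}=P$. Hence $J(a)(a-y)\in P$. It follows that $J(a)$ maps the direction plane of Π onto $P$, so $N_a\subseteq\Pi$.

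By continuity, any two of the lines $N_x$ are coplanar. They do not all lie in one plane, since $n\ge3$. Therefore they pass through a common point $[v]$ of projective space. This means that $\beta(\Phi(x),v)\in\mathbb Re(x)$ on $U_0$.

The kernel $-\eta(y,x)$ has the same η-monotone sets and the same lines $\mathbb Re(x)$, and it is affine in its second variable in the chart $g^+$. Applying the same argument on a ball of that chart gives $v'\ne0$ with $\beta(v',\Psi(x))\in\mathbb Re(x)$ on a nonempty open set.

Put $S=\beta(\cdot,v)$ and $S'=\beta(v',\cdot)$. Each of $S\Phi(x)$ and $S'\Psi(x)$ vanishes for at most one $x$. So both span $\mathbb Re(x)$ on a nonempty open set $U_1\subseteq U_0$. In particular, $S$ and $S'$ have the same range.

*The common range is a line.* Suppose that its dimension is at least two. Generic pairs in $U_1$ give the polynomial identity

$$S\xi\wedge S'\chi\wedge\beta(\xi,\chi)=0 .$$

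For $x\in U_1$, apply Lemma 2.1 modulo $e(x)$. It shows that $S'$ is a multiple of $\beta(\Phi(x),\cdot)$ modulo $e(x)$, and the multiple is nonzero because $S'$ has rank at least two. Hence $\beta(\Phi(x),\cdot)\equiv\mu(x)S'$ modulo $e(x)$. Likewise $\beta(\cdot,\Psi(y))\equiv\mu'(y)S$ modulo $e(y)$. The functions μ and μ′ are continuous. It follows that

$$\eta(x,y)=\mu(x)S'\Psi(y)+\mu'(y)S\Phi(x),$$

first when $e(x)$ and $e(y)$ are independent, and then on all of $U_1\times U_1$ by density.

Write $S'\Psi(y)=k(y)S\Phi(y)$. Setting $x=y$ gives $\mu'=-k\mu$, and therefore

$$\eta(x,y)=k(y)\big[\mu(x)S\Phi(y)-\mu(y)S\Phi(x)\big].$$

So no pair in $U_1$ is wide, a contradiction.

The common range is thus a line $\mathbb Re$. By (18), relation (17) holds for generic pairs in $U_1$. By analyticity it holds on $U\times U$. □

*Proof of Theorem 4.1* Statements (i) and (ii) are equivalent by Proposition 2.1, and (iii) implies (ii) by Theorem 3.1. Assume (ii). Apply Lemmas 4.3–4.5 at $p$, and keep the normalization made before Lemma 4.5.

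The map β induces a bilinear map

$$\bar\beta:(\mathbb R^{n+1}/\mathbb Rv')\times(\mathbb R^{n+1}/\mathbb Rv)\to\mathbb R^n/\mathbb Re .$$

We denote classes by bars. By the surjectivity in Lemma 4.4, $\bar\Phi(x)$ and $\bar\Psi(x)$ are nonzero, and they span the kernels of $\bar\beta(\cdot,\bar\Psi(x))$ and $\bar\beta(\bar\Phi(x),\cdot)$ respectively. So $[\bar\Psi(x)]\mapsto[\bar\Phi(x)]$ is a well-defined diffeomorphism between connected open subsets of projective spaces of dimension $n-1\ge2$.

This diffeomorphism preserves collinearity. Indeed, three distinct points $[\bar\Psi(x)],[\bar\Psi(y)],[\bar\Psi(z)]$ are collinear exactly when $\bar\eta(x,y)$ and $\bar\eta(x,z)$ are parallel. By (17), this means that $\bar\eta(y,x)$ and $\bar\eta(z,x)$ are parallel, which is collinearity of the images.

By the local fundamental theorem of projective geometry (see Ref. [12]), such a diffeomorphism is the restriction of a projective transformation. We may therefore identify both quotients with one $n$-dimensional space $Y_0$. After multiplying Φ by a positive function and choosing complements of $v'$ and $v$, we have

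$$\Phi(x)=(\pi x,\alpha(x)),\qquad\Psi(x)=(\pi x,\gamma(x)),\qquad\pi x\in Y_0 .$$

Since $\bar\beta(\pi x,\pi x)=0$ for an open set of directions, $\bar\beta$ is alternating. Hence

$$\beta\big((\xi,s),(\chi,t)\big)=\hat\Lambda(\xi,\chi)+\big[kst+s\,\ell(\chi)+\ell'(\xi)\,t-b(\xi,\chi)\big]e,$$

where $\hat\Lambda$ is alternating, $b$ is symmetric, ℓ and ℓ′ are linear, and $k\in\mathbb R$. Note that $\beta(v',\Psi(x))$ and $\beta(\Phi(x),v)$ never vanish on $U$, because $\bar\Phi(x)$ and $\bar\Psi(x)$ are nonzero.

*Case $k\neq0$.* Use $s+\ell'(\xi)/k$ and $kt+\ell(\chi)$ as new last coordinates. After modifying $b$ and $\hat\Lambda$, we have $k=1$ and $\ell=\ell'=0$. Then γ does not vanish, and by changing the signs of both last coordinates we may assume $\gamma>0$. The identity $\eta(x,x)=0$ reads $\alpha(x)\gamma(x)=b(\pi x,\pi x)$. In the projective chart $g(x)=\pi x/\gamma(x)$ we obtain

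$$\frac{\eta(x,y)}{\gamma(x)\gamma(y)}=\hat\Lambda(g(x),g(y))+b\big(g(x),g(x)-g(y)\big)e .$$

This is the form (2). For this kernel $Q(\xi)=\frac12b(\xi,\xi)e$, so $b$ is semidefinite by Lemma 4.2(i). Replacing $(b,e)$ by $(-b,-e)$ if necessary makes it positive semidefinite.

*Case $k=0$.* Neither $\ell(\pi x)$ nor $\ell'(\pi x)$ vanishes. Changing the sign of $s$ if necessary, we may assume $\ell(\pi x)>0$. Divide $\Phi(x)$ and $\Psi(x)$ by this number. In suitable linear coordinates $\pi x=(1,x')$, and $g(x)=(x',\gamma(x))$ is a projective chart. Eliminating α by means of $\eta(x,x)=0$, we get

$$\eta(x,y)=\hat\Lambda(\pi x,\pi y)+\big[b(\pi x,\pi x-\pi y)-\ell'(\pi x)(\gamma(x)-\gamma(y))\big]e .$$

By Lemma 4.2(i), the quadratic form $(\xi,s)\mapsto b(\xi,\xi)-\ell'(\xi)s$ is semidefinite on $\ker\ell\times\mathbb R$. This forces ℓ′ to vanish on $\ker\ell$ and $b$ to be semidefinite there. So $\ell'(\pi x)$ is a nonzero constant.

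Choose the sign of $e$ so that $b\ge0$ on $\ker\ell$, and rescale the coordinate γ so that the constant is $-1$. The part of $b(\pi x,\pi x-\pi y)e$ that is linear in $x'-y'$ can be absorbed into $L$. This gives the form (3).

In both cases $g(U)$ is convex, since $g$ is a projective map with positive denominator on the convex set $U$. The injectivity required in Definition 3.1 follows from regularity. The form $b$ in (2) or (3) is nonzero because there is a wide pair. This proves (iii). □

*Remark 4.1* (a) Write $\xi=x-y\in\mathbb R^3$. The three kernels

$$\xi+(\xi_1^2+\xi_2^2)e_3,\qquad\xi+(\xi_1^2-\xi_2^2)e_3,\qquad\xi+\xi_1^4e_3$$

all satisfy (5) on small balls. The first obeys Minty's theorem on the whole space, by Theorem 3.2. The other two fail the Minty property on every such ball. For the second, this follows from Proposition 2.1 and Lemma 4.2(i). For the third, the angle between $f^+$ and $f^-$ is $O(|\xi|^3)$, whereas Theorem 4.1(iii) would make it of order $|\xi|$ in generic directions. Thus a kernel can lose the Minty property by being closer to $x-y$.

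(b) Lemma 4.3 is a local converse to the affinity condition discussed in Remark 2.1 of Ref. [1]. For $n\ge3$, a smooth kernel satisfying (5) and having the Minty property is affine in its second variable after a local change of coordinates and multiplication by a positive function. The condition is not sufficient: the second kernel in (a) also takes this form, namely (3) with an indefinite $b$.

(c) The results of Sect. 3 hold in the plane as well. The assumption $n\ge3$ enters only in the converse, through the rank arguments, Weyl's theorem and the fundamental theorem of projective geometry.
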